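\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathsf X}
\newcommand{\Y}{\mathsf Y}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\dd}{\mathrm d}
\newcommand{\ts}{{\theta_\star}}
\newcommand{\ps}[2]{\psi^{#1}\langle #2\rangle}
\newcommand{\step}[1]{\smallskip\noindent\textbf{Step #1.}}

\begin{document}
\title{Convergence of the maximum likelihood estimator in observation-driven models without ergodicity or compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}
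\maketitle

\begin{abstract}
Douc, Roueff and Sim proved that the maximum likelihood estimator (MLE) converges in ergodic observation-driven models with a compact parameter set. We extend their theorem to a pathwise result that requires no invariant distribution. For contracting, finite-dimensional H\"older models with polynomial growth, it suffices that the number of returns to a compact set grow faster than $\ln n$. We show that no smaller order suffices. For linear links with nonnegative coefficients, we also remove the compactness of the parameter set and all stability constraints on it. In the NBIN-GARCH model, every parameter but the intercept is then estimated consistently in every regime, and so is the intercept whenever this is possible. We also treat the unconstrained MLE of the NM-GARCH model.
\end{abstract}

\section{Introduction}

In an observation-driven model \cite{cox}, each observation is drawn from a law indexed by a hidden state, and the state is a deterministic function of the previous state and observation. Building on \cite{ddm}, Douc, Roueff and Sim \cite[Theorem~3]{drs} gave simple conditions under which the MLE converges to the maximizing set of a limit criterion. This set is studied in \cite{drs2}, and models of higher order in \cite{sdr}. In \cite{sm,bgkw}, contraction of the recursion is only required on average. All these results rest on the ergodic theorem and on a compact parameter set. The first two examples below show what these assumptions exclude.

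\begin{example}[NBIN-GARCH model \cite{zhu}]\label{ex:nb}
Let $\theta=(\omega,a,b,r)\in(0,\infty)^4$ and $X_{k+1}=\omega+aX_k+bY_k$. Given the past, $Y_k$ has probability function $g^\theta(X_k;\cdot)$, where
\[
g^\theta(x;y)=\binom{y+r-1}{y}\Big(\frac1{1+x}\Big)^r\Big(\frac x{1+x}\Big)^y,\qquad y\in\Z_+ .
\]
In \cite{drs,sdr}, consistency is proved for compact parameter sets on which $a+br<1$.
\end{example}

\begin{example}[NM-GARCH model \cite{hmp}]\label{ex:nm}
Let $\theta=(\gamma,\omega,A,b)$, where $\gamma\in\R^d$ is a probability vector, $\omega\in(0,\infty)^d$, $A\in[0,\infty)^{d\times d}$ and $b\in[0,\infty)^d$. Let $X_{k+1}=\omega+AX_k+Y_k^2b$. Given the past, $Y_k$ has density $g^\theta(X_k;\cdot)$, where
\[
g^\theta(x;y)=\sum_{\ell=1}^d\gamma_\ell\,(2\pi x_\ell)^{-1/2}e^{-y^2/(2x_\ell)} .
\]
The result of \cite{drs} concerns compact parameter sets on which $A+b\gamma^T$ has spectral radius less than one.
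\end{example}

The third example will tell us how much recurrence is needed. Its state increases by one until it is restarted, and a coin is tossed at each step.

\begin{example}[Restart model]\label{ex:rs}
Let $\pi$ be a probability on $\Z_+$ with full support. Put $\bar\pi(x)=\sum_{z\ge x}\pi(z)$ and $\varepsilon_x=\pi(x)/\bar\pi(x)$, and let $\mu$ be the probability proportional to $2^{-z}\bar\pi(z)$. The observation is a pair $Y_k=(X_{k+1},\sigma_k)\in\Z_+\times\{-1,1\}$, drawn from $g^\theta(X_k;\cdot)$, where
\[
g^\theta(x;(z,\sigma))=\big[(1-\varepsilon_x)\mathbf 1_{\{z=x+1\}}+\varepsilon_x\mu(z)\big]\,\frac{2+\sigma f_\theta(x)}4 .
\]
The parameter is either $\theta=0$, with $f_0=0$, or $\theta=2+\sum_{j\ge1}t_j4^{-j}$ with $t_j\in\{-1,0,1\}$. In the second case $f_\theta(0)=1$, $f_\theta(2^j)=t_j$ for $j\ge1$, and $f_\theta=0$ elsewhere.
\end{example}

We prove a convergence theorem for well-specified models that needs neither an invariant distribution nor a limit criterion, and that implies the convergence theorem of \cite{drs}. Under H\"older conditions on the model, it replaces ergodicity by a logarithmic recurrence condition, which Example~\ref{ex:rs} shows to be sharp. For linear links we go further and let the parameter range over an arbitrary subset of the nonnegative orthant. The reason is that the states are polynomials in $\theta$ with nonnegative coefficients. As a consequence, polynomially many parameters represent the entire orthant, including those for which the recursion is unstable.

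For nonstationary GARCH$(1,1)$ models, the Gaussian quasi-MLE was studied in \cite{jr,fz} by arguments specific to that model. Those papers found that the intercept behaves differently from the other parameters, as it does here. Comparing the available information with a logarithm is an idea of Lai and Wei \cite{lw} for least squares; see \cite{sk,jac} for nonlinear regression and \cite{ltg} for Harris recurrent regressors. The closest general likelihood bounds for nonstationary data that we know are those of \cite{alr}. They concern a prediction loss, assume bounded parameter sets and Lipschitz log-densities, and carry a factor of at least $(\ln n)^2$. Noncompact parameter sets are classically treated by compactification, as in \cite{rs} for independent data.

Several of our tools are borrowed. The union bound over a countable list of candidates comes from \cite{bc}, the averaging of a candidate density with the true one from \cite{bm}, and the use of Hellinger-type martingales for dependent data from \cite{vdg}.

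Section~\ref{sec:def} fixes the notation and Section~\ref{sec:main} states the general results. The three examples are treated in Section~\ref{sec:ex}. The remaining proofs are in Section~\ref{sec:proofs}.

\section{Definitions and notation}\label{sec:def}

Let $(\X,\dd)$ be a complete separable metric space, $(\Y,\mathcal Y,\nu)$ a $\sigma$-finite measure space and $(\Theta,\Delta)$ a metric space. For each $\theta$, we are given measurable maps $(x,y)\mapsto\psi^\theta_y(x)\in\X$ and $(x,y)\mapsto g^\theta(x;y)>0$, where $g^\theta(x;\cdot)$ is a probability density with respect to $\nu$. We set $\ps\theta{y_{1:n}}=\psi^\theta_{y_n}\circ\dots\circ\psi^\theta_{y_1}$, an empty composition being the identity. For two densities, $\|f-q\|=\frac12\int|f-q|\,d\nu$.

\begin{definition}
The observations follow the model with parameter $\ts\in\Theta$ if, for all $k\ge1$,
\begin{equation}\label{eq:model}
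Y_k\mid\F_{k-1}\ \text{has density}\ q_k:=g^{\ts}(X_k;\cdot),\qquad X_{k+1}=\psi^{\ts}_{Y_k}(X_k),
\end{equation}
where $\F_k=\sigma(X_1,Y_{1:k})$. The law of $X_1$ is arbitrary. We write $\PP_x$ and $\E_x$ when $X_1=x$.
\end{definition}

Fix $x_1\in\X$ and define the filter, its predictive density and the log-likelihood by
\[
X_k^\theta=\ps\theta{Y_{1:k-1}}(x_1),\qquad p_k^\theta=g^\theta(X_k^\theta;\cdot),\qquad
\mathsf L_n(\theta)=\sum_{k=1}^n\ln p_k^\theta(Y_k).
\]
An MLE is any $\hat\theta_n\in\Theta$ with $\mathsf L_n(\hat\theta_n)\ge\sup_\Theta\mathsf L_n-1$. The supremum is finite in the three examples. Our convergence results only use $\mathsf L_n(\hat\theta_n)\ge\mathsf L_n(\ts)-1$.

Since there may be no stationary law, we define the target of the MLE as follows.

\begin{definition}
Let $P^\theta_x$ be the law of $(Y_k)_{k\ge1}$ under parameter $\theta$ when $X_1=x$. Then
\[
[\ts]=\{\theta\in\Theta:\ P^\theta_{x'}=P^{\ts}_x\ \text{for some }x,x'\in\X\}.
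\]
\end{definition}

For $K\subset\X$, we count returns to $K$ by
\[
N_n^\star(K)=\#\{k\le n:X_k\in K\},\qquad
N_n(K)=\#\{k\le n:X_k\in K,\ X_k^\theta\in K\text{ for all }\theta\}.
\]
Finally, $\mathcal N(\delta)$ is the least number of closed balls of radius $\delta$ covering $\Theta$.

\section{Main results}\label{sec:main}

\subsection{Preliminaries}

The role of the limit criterion is played by the finite-horizon discrepancy
\[
D_m(\theta;x,x')=\E_x\sum_{k=1}^m\big\|g^\theta(\ps\theta{Y_{1:k-1}}(x');\cdot)-q_k\big\|^2 .
\]
We also need a smoothed log-likelihood ratio, and the cost of starting the filter at $x_1$ instead of $X_1$:
\[
\Lambda_n(\theta)=\sum_{k=1}^n\ln\frac{p_k^\theta+q_k}{2q_k}(Y_k),\qquad
J_n=\Big(\sum_{k=1}^n\ln\frac{q_k}{p_k^{\ts}}(Y_k)\Big)^+ .
\]
Since $(p+q)/(2q)\ge\sqrt{p/q}$, we have
\begin{equation}\label{eq:basic}
\Lambda_n(\hat\theta_n)\ge-(J_n+1)/2 .
\end{equation}
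The next inequality, proved in Section~\ref{sec:p1}, assumes nothing beyond \eqref{eq:model}.

\begin{proposition}\label{prop:key}
Let $(\theta_j)_{j\ge1}$ be a deterministic sequence in $\Theta$. There are a.s.\ finite random variables $R_m$ such that, a.s., for all $j,m,n\ge1$,
\[
\sum_{k=1}^nD_m(\theta_j;X_k,X_k^{\theta_j})\le36m^2\ln j-8m\Lambda_n(\theta_j)+R_m .
\]
\end{proposition}

\subsection{Convergence of the MLE}

The results of this subsection are proved in Section~\ref{sec:p2}. They use the following assumption.
\begin{itemize}
\item[(A-1)] $\Theta$ is compact and, for every $y$, both $g^\theta(x;y)$ and $\psi_y^\theta(x)$ are continuous in $(\theta,x)$.
\end{itemize}
Put $w_n(\delta)=\sup\{|\Lambda_n(\theta)-\Lambda_n(\theta')|:\Delta(\theta,\theta')\le\delta\}$.

\begin{theorem}\label{thm:gen}
Assume \textup{(A-1)}. Then $\Delta(\hat\theta_n,[\ts])\to0$ on almost every path for which there are a compact set $K$ and positive numbers $\delta_n\to0$, both possibly depending on the path, such that
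\begin{equation}\label{eq:cond}
1+\ln\mathcal N(\delta_n)+w_n(\delta_n)+J_n=o(N_n(K)).
\end{equation}
\end{theorem}

The ergodic theory fits into this statement through the next assumption.
\begin{itemize}
\item[(A-2)] The process $(X_k,Y_k)_{k\in\Z}$ is stationary and ergodic. There is a measurable map $F$ with values in $C(\Theta,\X)$ such that $\bar X_k^\theta=F(Y_{-\infty:k-1})(\theta)$ and $\bar p_k^\theta=g^\theta(\bar X_k^\theta;\cdot)$ satisfy $\bar X_k^{\ts}=X_k$ a.s.,
\[
\sup_\theta\Big\{\dd(X_k^\theta,\bar X_k^\theta)+\Big|\ln\frac{p_k^\theta}{\bar p_k^\theta}(Y_k)\Big|\Big\}\to0\ \text{a.s.},
\qquad\E\sup_\theta\ln^+\frac{\bar p_1^\theta}{q_1}(Y_1)<\infty .
\]
\end{itemize}

\begin{corollary}\label{cor:stat}
Under \textup{(A-1)} and \textup{(A-2)}, condition \eqref{eq:cond} holds a.s. In particular, the hypotheses of \cite[Theorem~3]{drs} yield its convergence statement: $\Delta(\hat\theta_n,\Theta_\star)\to0$ a.s., where $\Theta_\star=\operatorname{argmax}_\theta\E\ln\bar p_1^\theta(Y_1)$.
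\end{corollary}

For models of the form \eqref{eq:model}, (A-2) is also what Conditions C1 and C3--C5 of \cite{bgkw} provide. Without stationarity, the left-hand side of \eqref{eq:cond} is controlled by the following conditions on $g$ and $\psi$.
\begin{itemize}
\item[(B-1)] $\ln\mathcal N(\delta)=O(\ln(1/\delta))$ as $\delta\to0$. This holds for every compact subset of a Euclidean space.
\item[(B-2)] There are $c\ge1$ and $\varrho\in(0,1)$ such that every map $\ps\theta{y_{1:n}}$ is $c\varrho^n$-Lipschitz.
\item[(B-3)] There are a measurable $\phi:\Y\to[2,\infty)$, constants $\beta\in(0,1]$, $\kappa\ge1$, $C\ge0$, and a set $\X_1$ containing $x_1$ and all values $\psi_y^\theta(x)$, with two properties. First, $\dd(x_1,\psi_y^\theta(x_1))\le\phi(y)$. Second, if $x,x'\in\X_1$ and $t=\Delta(\theta,\theta')+\dd(x,x')<1$, then
\[
\dd(\psi_y^\theta(x),\psi_y^{\theta'}(x))+\Big|\ln\frac{g^\theta(x;y)}{g^{\theta'}(x';y)}\Big|
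\le t^\beta\big(\phi(y)+\dd(x_1,x)\big)^\kappa e^{C\dd(x_1,x)} .
\]
\end{itemize}
Set
\[
\Phi_n=\sum_{k=1}^n\phi(Y_k),\qquad H_n=\ln\Phi_n+C\max_{k\le n}\phi(Y_k).
\]

\begin{theorem}\label{thm:handy}
Assume \textup{(A-1)} and \textup{(B-1)--(B-3)}. Then $\Delta(\hat\theta_n,[\ts])\to0$ on almost every path for which $N_n(K)/H_n\to\infty$ for some compact set $K$.
\end{theorem}

\begin{remark}
If $C=0$ and $\phi(Y_k)$ grows at most polynomially, the condition is $N_n(K)/\ln n\to\infty$. In the ergodic case $N_n(K)$ is of order $n$. Theorem~\ref{thm:sharp} shows that $\ln n$ cannot be replaced by any sequence of smaller order.
\end{remark}

\begin{remark}
If closed balls of $\X$ are compact, the condition can be read from the observations. Indeed, by (B-2) and \eqref{eq:radius} below, for each $M$ there is a ball $K$ such that $N_n(K)\ge\#\{k\le n:\sum_{i<k}\varrho^{k-1-i}\phi(Y_i)\le M\}$.
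\end{remark}

\subsection{Noncompact parameter sets}

We now drop all of the (A) and (B) assumptions. For $t\ge1$ and $z,z'\ge0$, write $z\approx_tz'$ if
\[
z\vee z'\le e^{-t},\quad\text{or}\quad z\wedge z'\ge e^t,\quad\text{or}\quad e^{-1/t}z'\le z\le e^{1/t}z' .
\]
For vectors the relation is meant coordinatewise. It gets stronger as $t$ increases.
\begin{itemize}
\item[(C-1)] $\X=(0,\infty)^d$ with $\dd(x,x')=\max_\ell|\ln(x_\ell/x'_\ell)|$, the set $\Theta\subset[0,\infty)^p$ is arbitrary, and $\psi_y^\theta(x)=\omega+Ax+Bu(y)$. Here $u:\Y\to[0,\infty)^{d'}$ is measurable, the entries of $\omega,A,B$ are coordinates of $\theta$, and those of $\omega$ are positive.
\item[(C-2)] There are $\kappa\ge1$ and a measurable $\phi:\Y\to[2,\infty)$ such that
\begin{itemize}
\item[(i)] $\int e^{-\phi}d\nu<\infty$, and $|\ln u_i(y)|\le\phi(y)$ whenever $u_i(y)>0$;
\item[(ii)] if $s\ge\phi(y)$ and $(\theta,x)\approx_{s^\kappa}(\theta',x')$, then $g^\theta(x;y)\le e^{1/s}g^{\theta'}(x';y)+e^{-s}$.
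\end{itemize}
\end{itemize}
Let $\Phi_n$ be defined as before, with this function $\phi$.

\begin{theorem}\label{thm:lin}
Assume \textup{(C-1)} and \textup{(C-2)}. On almost every path for which
\begin{equation}\label{eq:path}
\ln\Phi_n=o(n)\quad\text{and}\quad\dd(X_k^{\ts},X_k)\to0\ \text{exponentially fast},
\end{equation}
there are $\tilde\theta_n\in\Theta$ with $\tilde\theta_n\approx_n\hat\theta_n$ such that, for every $m$,
\begin{equation}\label{eq:lin}
\sum_{k=1}^n\inf_{x'\in\X}D_m(\tilde\theta_n;X_k,x')=O(\ln\Phi_n).
\end{equation}
In particular, suppose that $K\subset\X$, $m\ge1$ and a bounded set $\Theta_0\subset\Theta$ satisfy
\[
\inf\{D_m(\theta;x,x'):x\in K,\ x'\in\X,\ \operatorname{dist}(\theta,\Theta_0)\ge\epsilon\}>0\quad\text{for all }\epsilon>0 .
\]
Then $\operatorname{dist}(\hat\theta_n,\Theta_0)\to0$ on almost every path satisfying \eqref{eq:path} and $N_n^\star(K)/\ln\Phi_n\to\infty$.
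\end{theorem}

The proof is in Section~\ref{sec:p3}.

\begin{remark}\label{rem:forget}
The second part of \eqref{eq:path} concerns only the true parameter. We have $X_k^{\ts}-X_k=A_\star^{k-1}(x_1-X_1)$, and both states are at least $\omega_\star$ for $k\ge2$. So this part holds whenever $A_\star$ has spectral radius less than one. As $\dd$ measures relative errors, it can also hold when $A_\star$ is unstable, as we shall see in the examples.
\end{remark}

\subsection{Recurrence}

The ergodicity theorem of \cite{drs} uses a geometric drift condition. To count returns, a drift that vanishes at infinity is enough.

\begin{lemma}\label{lem:drift}
Suppose that a measurable $V:\X\to[1,\infty)$, a Borel set $K$ and constants $c,\beta>0$, $s\ge0$ satisfy
\[
\E_xV(X_2)\le V(x)-cV(x)^{-s}+\beta\mathbf 1_K(x),\qquad x\in\X .
\]
Then $\liminf_n n^{-1/(2+2s)}N_n^\star(K)>0$ a.s.
\end{lemma}

\begin{proof}
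We use the argument of Robbins and Siegmund \cite{rsi}. Condition on $X_1$, and put $M_n=1+N_n^\star(K)$, which is $\F_{n-1}$-measurable. Then
\[
U_n=M_n^{-2}\Big(V(X_{n+1})+c\sum_{k\le n}V(X_k)^{-s}\Big)
\]
satisfies $\E[U_n\mid\F_{n-1}]\le U_{n-1}+\beta M_n^{-2}\mathbf 1_K(X_n)$. As $\sum_kM_k^{-2}\mathbf 1_K(X_k)\le1$, the process $U_n+\beta-\beta\sum_{k\le n}M_k^{-2}\mathbf 1_K(X_k)$ is a nonnegative supermartingale. Hence $U_n$ is a.s.\ bounded. This gives $\max_{k\le n}V(X_k)=O(M_n^2)$, and then $nM_n^{-2s}=O(M_n^2)$.
\end{proof}

\section{Examples}\label{sec:ex}

In Sections~\ref{sec:nb} and~\ref{sec:nm}, both $x_1$ and the law of $X_1$ are arbitrary, and $c,C$ denote positive constants that may change from line to line.

\subsection{NBIN-GARCH model}\label{sec:nb}

We take $\Theta=(0,\infty)^3\times[r_1,r_2]$ with $0<r_1<r_2<\infty$, so only the shape parameter is constrained. Let $\Gamma$ have the Gamma law with shape $r_\star$ and scale one, and put $\lambda=\E\ln(a_\star+b_\star\Gamma)$. By Jensen's inequality, $a_\star+b_\star r_\star\le1$ implies $\lambda<0$.

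\begin{theorem}\label{thm:nb}
In Example~\ref{ex:nb}, for every $\ts\in\Theta$,
\[
|\hat a_n-a_\star|+|\hat b_n-b_\star|+|\hat r_n-r_\star|=O\big(\sqrt{(\ln n)/n}\big)\quad\text{a.s.}
\]
If $\lambda\le0$, then $\hat\omega_n\to\omega_\star$ a.s. If $\lambda>0$, then $P^{\ts}_x\ll P^\theta_x$ for every $x$ and every $\theta$ that differs from $\ts$ only in $\omega$, so no estimator of $\omega$ is consistent at both parameters.
\end{theorem}

\begin{proof}
Recall that under $\PP_x$, $Y_1$ is Poisson with random mean $x\Gamma$, and that $X_k\ge\omega_\star$ for $k\ge2$.

\step1 We check the hypotheses of Theorem~\ref{thm:lin}. Take $u(y)=y$, $\kappa=3$ and $\phi(y)=c_0+2\ln(1+y)$ with $c_0$ large. Then (C-1) and (C-2)(i) hold. In (C-2)(ii), put $t=s^3$. Then $|\ln(r/r')|\le1/t$, and we may assume $g^\theta(x;y)>e^{-s}$. We have
\[
\ln g^\theta(x;y)=\sum_{i=1}^y\ln\Big(1+\frac{r-1}i\Big)-r\ln(1+x)-y\ln(1+1/x),
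\]
and the sum is at most $r_2s$. Therefore
\begin{equation}\label{eq:nbbox}
r\ln(1+x)+y\ln(1+1/x)\le(1+r_2)s .
\end{equation}
Thus $x<e^t$, and $x>e^{-t}$ unless $y=0$. If $y=0$ and $x\vee x'\le e^{-t}$, then $g^{\theta'}(x';0)\ge e^{-1/s}$, which suffices. Otherwise $|\ln(x/x')|\le1/t$. The derivatives of $\ln g$ in $\ln x$ and in $r$ are
\[
\frac{y-rx}{1+x}\qquad\text{and}\qquad\sum_{i=0}^{y-1}\frac1{r+i}-\ln(1+x).
\]
By \eqref{eq:nbbox} and $1/(1+x)\le\ln(1+1/x)$, both are $O(s)$ between $(\ln x,r)$ and $(\ln x',r')$. The log-densities thus differ by at most $Cs/t\le1/s$, and (C-2)(ii) follows.

Since $\E_xY_k\le C^k(1+x)$, the Borel--Cantelli lemma gives $\phi(Y_k)=O(k)$. Hence $\ln\Phi_n=O(\ln n)$ a.s. Next,
\[
X_{k+1}\ge a_\star X_k\big(1+b_\star Y_k/(a_\star X_k)\big).
\]
For $x\ge\omega_\star$ we have $\E_xY_1=r_\star x$ and $\E_xY_1^2\le Cx^2$, so $\PP_x(Y_1\ge cx)\ge c$ by the Paley--Zygmund inequality. By the strong law for bounded martingale differences, the times at which $Y_k\ge cX_k$ have positive lower density. Therefore
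\begin{equation}\label{eq:ak}
a_\star^k/X_k\to0\quad\text{exponentially fast, a.s.},
\end{equation}
and \eqref{eq:path} holds a.s.

\step2 We show that, for all $\theta\in\Theta$, $x\ge\omega_\star$ and $x'>0$,
\begin{equation}\label{eq:sep}
1\wedge(|r-r_\star|+|\alpha|)\le C D_3(\theta;x,x')^{1/2},\qquad
\alpha=\Big(\frac{\omega-\omega_\star}x,\ a-a_\star,\ b-b_\star\Big).
\end{equation}
Let $z_1=\omega_\star/2$, $z_2=\omega_\star$ and $F_i(r,v)=r\ln(1+z_iv)$. The function $y\mapsto(1-z_i/x)^y$ takes values in $[0,1]$, and its mean under $g^\theta(x';\cdot)$ is $\exp(-F_i(r,x'/x))$. The ratio $F_2/F_1$ does not depend on $r$. Its derivative in $v$ is negative, because $z/((1+z)\ln(1+z))$ is strictly decreasing. So $F=(F_1,F_2)$ is a diffeomorphism from $(0,\infty)^2$ onto an open set, and its inverse is Lipschitz near $F(r_\star,1)$. This gives
\begin{equation}\label{eq:marg}
1\wedge(|r-r_\star|+|x'/x-1|)\le C\|g^\theta(x';\cdot)-g^{\ts}(x;\cdot)\| .
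\end{equation}

Under $\PP_x$, put $W=(1,X_2/x,Y_2/x)$. Its law is weakly continuous in $x$. As $x\to\infty$ it converges to the law of $(1,S,S\Gamma')$, where $S=a_\star+b_\star\Gamma$ and $\Gamma'$ is an independent copy of $\Gamma$. None of these laws, the limit included, is carried by a proper linear subspace; for finite $x$, this is because $(Y_1,Y_2)$ has full support and $b_\star>0$. By compactness of $[\omega_\star,\infty]$ and of the unit sphere, there is $\eta>0$ such that
\[
\PP_x(|v\cdot W|\ge\eta|v|)\ge\eta\qquad\text{for all }v\in\R^3,\ x\ge\omega_\star .
\]

Let $X_k'=\ps\theta{Y_{1:k-1}}(x')$ and suppose that $D_3(\theta;x,x')\le\epsilon^2$ with $\epsilon$ small. By Markov's inequality and \eqref{eq:marg}, with probability greater than $1-\eta$ we have $|r-r_\star|\le C\epsilon$ and, for $k=2,3$, both $X_k\le Cx$ and $|X_k'-X_k|\le C\epsilon x$. Moreover,
\[
x\,\alpha\cdot W=(X_3'-X_3)-a(X_2'-X_2).
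\]
Some outcome satisfies these bounds together with $|\alpha\cdot W|\ge\eta|\alpha|$. Hence $\eta|\alpha|\le C\epsilon(1+a_\star+|\alpha|)$, so $|\alpha|\le C\epsilon$. This proves \eqref{eq:sep}.

By \eqref{eq:lin} and \eqref{eq:sep}, $(\tilde a_n,\tilde b_n,\tilde r_n)$ converges at the stated rate. Since $\tilde\theta_n\approx_n\hat\theta_n$, so does $(\hat a_n,\hat b_n,\hat r_n)$. In the same way, $\hat\omega_n\to\omega_\star$ if $N_n^\star((0,x_0])/\ln n\to\infty$ for some $x_0$.

\step3 Suppose that $\lambda\le0$. Let $V(x)=(1\vee\ln x)^{1/2}$ and $\xi=\ln(X_2/x)\ge\ln a_\star$. Jensen's inequality given $\Gamma$ yields
\[
\E_x\xi\le\E\ln(a_\star+b_\star\Gamma+\omega_\star/x)\le\omega_\star/(a_\star x).
\]
We have $\sqrt{1+z}\le1+z/2-(z^2\wedge1)/12$ for $z\ge-1$. Hence, for large $x$,
\[
\E_xV(X_2)-V(x)\le\frac{\omega_\star}{2a_\star xV(x)}-\frac{\E_x(\xi^2\wedge1)}{12V(x)^3}\le-cV(x)^{-3},
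\]
because $\xi$ converges in law to $\ln(a_\star+b_\star\Gamma)$. As $\E_xV(X_2)$ is bounded on each interval $(0,x_0]$, Lemma~\ref{lem:drift} applies with $s=3$. So $\hat\omega_n\to\omega_\star$ a.s.

\step4 Suppose that $\lambda>0$. There are $s>0$ and $\rho<1$ with $\E(a_\star+b_\star\Gamma)^{-s}<\rho$. Since $X_2/x\ge a_\star$, convergence in law gives $x_0$ such that $\E_xX_2^{-s}\le\rho x^{-s}$ for $x\ge x_0$. Thus $\rho^{1-k}X_k^{-s}$, stopped when $X_k<x_0$, is a nonnegative supermartingale. From $x\ge2^{1/s}x_0$, it is never stopped with probability at least $1/2$, and then $X_k$ grows exponentially. From any $x\ge\omega_\star$, the level $2^{1/s}x_0$ is exceeded in one step with probability bounded below. By L\'evy's zero--one law, $X_k$ grows exponentially a.s.

Now take $X_1=x_1=x$, and let $\theta$ differ from $\ts$ only in $\omega$. Then $g^\theta=g^{\ts}$ and $|X_k^\theta-X_k|\le Ck(1\vee a_\star^k)$. With \eqref{eq:ak}, this shows that $\dd(X_k^\theta,X_k)\to0$ exponentially fast. By \eqref{eq:init} below, the likelihood ratios $\prod_{k\le n}(q_k/p_k^\theta)(Y_k)$ are bounded $P_x^{\ts}$-a.s. This implies $P_x^{\ts}\ll P_x^\theta$.
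\end{proof}

\subsection{NM-GARCH model}\label{sec:nm}

Here $\Theta$ is the entire parameter set of Example~\ref{ex:nm}. A permutation matrix $\Pi$ relabels the components, sending $\theta$ to $\Pi\theta=(\Pi\gamma,\Pi\omega,\Pi A\Pi^T,\Pi b)$.

\begin{theorem}\label{thm:nm}
In Example~\ref{ex:nm}, suppose that $\gamma_\star$ has positive entries and that $b_\star,A_\star b_\star,\dots,A_\star^{d-1}b_\star$ span $\R^d$.
\begin{itemize}
\item[(i)] If $A_\star$ has spectral radius less than one, then $\min_\Pi|\hat\theta_n-\Pi\ts|\to0$ on almost every path for which $N_n^\star(K)/\ln n\to\infty$ for some compact $K$. Almost every path is of this kind if $A_\star+b_\star\gamma_\star^T$ has spectral radius less than one.
\item[(ii)] If $A_\star$ and $b_\star$ have positive entries, then $(\hat\gamma_n,\hat A_n,\hat b_n)$ converges a.s.\ to $(\gamma_\star,A_\star,b_\star)$ up to relabelling. No stability or recurrence condition is needed.
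\end{itemize}
\end{theorem}

\begin{proof}
\step1 We check (C-2) with $\Y=\R\setminus\{0\}$, $u(y)=y^2$, $\kappa=3$ and $\phi(y)=c_0+|\ln y^2|$, where $c_0$ is large. Part (i) is clear. The centred normal density with variance $v$ is at most
\[
\min\big(v^{-1/2},\ v^{1/2}y^{-2},\ |y|^{-1}e^{-y^2/(4v)}\big).
\]
Put $t=s^3$. The $\ell$th term of $g^\theta(x;y)$ is therefore at most $e^{-2s}\le e^{-s}/d$ if $\gamma_\ell\le e^{-t}$, or $|\ln x_\ell|\ge t$, or $y^2/x_\ell\ge10s$. Otherwise its logarithm exceeds that of the $\ell$th term of $g^{\theta'}(x';y)$ by at most $3/(2t)+5s(e^{1/t}-1)\le1/s$. This proves (C-2)(ii).

We have $\E_xY_k^2\le C^k(1+|x|)$, and the densities $q_k$, $k\ge2$, are uniformly bounded. The Borel--Cantelli lemma gives $\phi(Y_k)=O(k)$, so $\ln\Phi_n=O(\ln n)$ a.s.

\step2 We prove an identifiability property, in which the true intercept is allowed to vary. Let $\omega_n^\circ\to\omega^\circ\in[0,\infty)^d$ and $\xi_n\to\xi\in\X$, where $\omega^\circ$ or $A_\star$ has positive entries. Suppose that $D_{d+2}(\theta_n;\xi_n,\xi_n')\to0$ for some $\theta_n\in\Theta$ and $\xi_n'\in\X$, the $n$th discrepancy being computed with true parameter $(\gamma_\star,\omega_n^\circ,A_\star,b_\star)$. We claim that a subsequence of $\theta_n$ converges to a relabelling of $(\gamma_\star,\omega^\circ,A_\star,b_\star)$.

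Let $f_{n,k}(z)$ and $f'_{n,k}(z)$ be the true state and the $\theta_n$-state at time $k\le d+2$, started at $\xi_n$ and $\xi_n'$. They are affine functions of $z=(y_1^2,\dots,y_{d+1}^2)$. The maps $f_{n,k}$ converge to affine maps $f_k$, with values in $\X$ for positive $z$. The true density of $Y_{1:d+1}$ thus converges pointwise to a positive limit. Along a subsequence, the integrand defining $D_{d+2}$ tends to zero almost everywhere. For $k\in\{d+1,d+2\}$ and almost every positive $z$, we get
\[
\|g^{\theta_n}(f'_{n,k}(z);\cdot)-g^{\ts}(f_k(z);\cdot)\|\to0 .
\]
The characteristic function of a normal variance mixture is a Laplace transform of its mixing law, so the mixing laws converge weakly.

By the spanning assumption, $f_{d+1}$ and $f_{d+2}$ have linear parts of rank $d$. So $f_k(z)$ has distinct coordinates for almost every $z$, and the limit mixing law has exactly $d$ atoms. Hence $(\gamma_n,f'_{n,k}(z))$ approaches the finite set $\{(\Pi\gamma_\star,\Pi f_k(z))\}_\Pi$. Boundedness at $d+2$ affinely independent points $z$ bounds the coefficients of $f'_{n,k}$. Along a further subsequence, $\gamma_n\to\gamma$ and $f'_{n,k}\to f_k'$. For each of the two values of $k$, some permutation $\Pi_k$ satisfies $(\gamma,f'_k(z))=(\Pi_k\gamma_\star,\Pi_kf_k(z))$ on a set of positive measure, and hence identically.

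Comparing the coefficients of $z_{k-1-j}$ gives $A_n^jb_n\to\Pi_kA_\star^jb_\star$ for $0\le j<d$ and both values of $k$. By the spanning assumption, $\Pi_{d+1}=\Pi_{d+2}=:\Pi$. Thus $b_n\to\Pi b_\star$, and the recursion gives, for all $z$,
\[
\omega_n+A_nf'_{n,d+1}(z)\to\Pi\big(\omega^\circ+A_\star f_{d+1}(z)\big),\qquad f'_{n,d+1}(z)\to\Pi f_{d+1}(z).
\]
Use this at $d+1$ points whose images under $f_{d+1}$ are affinely independent. The resulting linear system for $(\omega_n,A_n)$ has an invertible limit. So $\omega_n\to\Pi\omega^\circ$ and $A_n\to\Pi A_\star\Pi^T$, as claimed.

\step3 In case (i), \eqref{eq:path} holds by Step~1 and Remark~\ref{rem:forget}. By \eqref{eq:lin}, there are $\xi_n\in K$ and $\xi_n'\in\X$ with $D_{d+2}(\tilde\theta_n;\xi_n,\xi_n')\to0$. Every subsequence has a further one to which Step~2 applies with $\omega_n^\circ=\omega_\star$. This proves the convergence of $\tilde\theta_n$, and hence of $\hat\theta_n$.

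If $M=A_\star+b_\star\gamma_\star^T$ has spectral radius less than one, put $V(x)=1+\mathbf 1^T(I-M)^{-1}x$, as in \cite[Section~4.2]{drs}. Then $\E_xV(X_2)=V(x)-\mathbf 1^Tx+C$, so Lemma~\ref{lem:drift} applies with $s=0$ and a set of the form $\{\mathbf 1^Tx\le C'\}$. Since $X_k\ge\omega_\star$ for $k\ge2$, these visits take place in a compact subset of $\X$.

In case (ii), the positivity of $\omega_\star,A_\star,b_\star$ keeps $X_k/|X_k|$ in a fixed compact subset of $\X$ for $k\ge2$. Entrywise,
\[
X_{k+1}\ge(1+cY_k^2/|X_k|)\,A_\star X_k ,
\]
and $Y_k^2\ge|X_k|$ has conditional probability bounded below. As for \eqref{eq:ak}, the entrywise ratio of $A_\star^{k-1}X_1$ to $X_k$ decays exponentially, which gives \eqref{eq:path}. By \eqref{eq:lin}, there are $k_n\ge2$ and $\xi_n'$ with $D_{d+2}(\tilde\theta_n;X_{k_n},\xi_n')\to0$.

Divide both initial states and both intercepts by $s_n=|X_{k_n}|\ge|\omega_\star|$. This amounts to dividing the observations by $\sqrt{s_n}$, so it leaves $D_{d+2}$ and the parameters $\gamma,A,b$ unchanged. Step~2 now applies along subsequences, with $\xi_n=X_{k_n}/s_n$ and $\omega_n^\circ=\omega_\star/s_n$, and proves (ii).
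\end{proof}

\subsection{The restart model}

\begin{theorem}\label{thm:sharp}
In Example~\ref{ex:rs}, let $\ts=0$, $x_1=0$ and $X_1\sim\mu$. Then \textup{(A-1)} and \textup{(B-1)--(B-3)} hold with $C=0$, we have $[\ts]=\{0\}$, and $H_n$ is a.s.\ of exact order $\ln n$. Moreover:
\begin{itemize}
\item[(i)] if $\sum_x\pi(x)\ln(1+x)<\infty$, then $N_n(\{0\})/\ln n\to\infty$ and $\hat\theta_n\to0$ a.s.;
\item[(ii)] if $\sum_x\pi(x)\ln(1+x)=\infty$, then $\hat\theta_n\ge5/3$ infinitely often, a.s.;
\item[(iii)] for every positive sequence $b_n=o(\ln n)$, some $\pi$ as in \textup{(ii)} satisfies $N_n(\{0\})/b_n\to\infty$ a.s.
\end{itemize}
\end{theorem}

In this family, the recurrence condition of Theorem~\ref{thm:handy} is therefore necessary and sufficient for strong consistency.

\begin{proof}
\step1 Use the usual distances on $\Z_+$ and $\R$, and $\phi(z,\sigma)=2+z$. The set $\Theta$ is compact and its nonzero points are at least $5/3$. The map $\psi_y^\theta(x)$ depends on neither $\theta$ nor $x$. Two nonzero parameters with different $j$th digits are at distance at least $4^{-j}/3$. Hence
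\[
|\ln g^\theta(x;y)-\ln g^{\theta'}(x;y)|\le|f_\theta(x)-f_{\theta'}(x)|\le6(1+x)^2|\theta-\theta'| .
\]
Since $t<1$ forces $x=x'$ in (B-3), the assumptions hold with $\beta=1$, $\kappa=5$ and $C=0$. The observable event $\{X_2=0\}$ has positive probability from any initial state, and on this event $\sigma_2$ is fair only if $\theta=0$. Thus $[\ts]=\{0\}$.

Realize the chain by restarting from $\mu$ with probability $\varepsilon_x$ at state $x$. It splits into i.i.d.\ cycles. The $i$th cycle climbs from $\xi_i\sim\mu$ to a level $M_i$ and ends at time $n_i=\sum_{l\le i}(M_l-\xi_l+1)$. We have
\[
\PP(M_i=x)=\sum_{z\le x}\mu(z)\pi(x)/\bar\pi(z),
\]
which lies between two positive multiples of $\pi(x)$. Since $\xi_i=o(i)$ a.s., we have $X_k=O(k)$, and $H_n$ is of order $\ln n$. Also $N_{n_i}(\{0\})/i\to\mu(0)>0$.

\step2 Let $f\ge0$ be concave and nondecreasing on $[0,\infty)$, with $\sum_x\pi(x)f(\ln(1+x))<\infty$. Then $f(\ln(1+M_i))=o(i)$ a.s. By subadditivity,
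\[
f(\ln n_{i+1})\le f(\ln(i+1))+\max_{l\le i+1}f(\ln(1+M_l))=o(i).
\]
So $f(\ln n)=o(N_n(\{0\}))$. Taking $f(u)=u$ and applying Theorem~\ref{thm:handy} proves (i).

For (iii), let $f$ be the infimum of the affine functions with nonnegative coefficients that are at least $b_n$ at $\ln n$ for all $n$. Then $f$ is concave and nondecreasing, and $f(u)=o(u)$. Choose increasing integers $z_l$ such that $u_l=\ln(1+z_l)$ satisfies $u_l\ge2^l$ and $f(u_l)\le2^{-l}u_l$. The probability $\pi(x)$ proportional to $2^{-x}+\sum_lu_l^{-1}\mathbf 1_{\{x=z_l\}}$ has the required properties.

\step3 In case (ii), the i.i.d.\ variables $U_i=1+\#\{j\ge1:2^j\le M_i\}$ have infinite mean. Put $S_i=U_1+\dots+U_i\ge i$. Then $U_i>4S_{i-1}$ infinitely often, a.s. This fact is due to Kesten \cite{kes}; we include a proof.

Let $\bar F(u)=\PP(U_1>u)$ and $h(u)=\E(U_1\wedge u)$. The function $h$ is concave and unbounded, with right derivative $\bar F$. If $U_i\le4S_{i-1}$, then
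\[
\ln\frac{h(4S_i)}{h(4S_{i-1})}\le Z_i:=\frac{4\bar F(4S_{i-1})\,(U_i\wedge4S_{i-1})}{h(4S_{i-1})} .
\]
The conditional mean of $Z_i$ given $U_{1:i-1}$ is $4\bar F(4S_{i-1})$. On the event that $U_i>4S_{i-1}$ only finitely often, these means are summable by the conditional Borel--Cantelli lemma. On that event $\sum Z_i<\infty$ a.s., so $h(4S_i)$ is bounded, which is impossible.

Take a large $i$ with $U_i>4S_{i-1}$. At least $3(i-1)$ sites $2^j$ lie in $(\max_{l<i}M_l,M_i]$, and only $o(i)$ of them lie below $\xi_i$. So at least $2i$ of them are visited exactly once up to time $n_i$. At these sites let $t_j$ be the observed sign, and let $t_j=0$ at the others. State $0$ enters the likelihood at most $i+1$ times. The resulting $\theta$ satisfies
\[
\mathsf L_{n_i}(\theta)-\mathsf L_{n_i}(0)\ge2i\ln(3/2)-(i+1)\ln2>1 ,
\]
and therefore $\hat\theta_{n_i}\ne0$.
\end{proof}

\begin{remark}
Suppose instead that $f_\theta(j)=t_j$ for all $j\ge1$. Then (A-1), (B-1) and (B-2) still hold. Step~3, with $U_i=1+M_i$, shows that strong consistency fails whenever $\pi$ has infinite mean, that is, whenever the chain is null recurrent. So the H\"older condition in Theorem~\ref{thm:handy} cannot be weakened to continuity.
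\end{remark}

\section{Postponed proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:key}}\label{sec:p1}

If $(M_n^j)_n$, $j\ge1$, are nonnegative supermartingales starting at one, then
\begin{equation}\label{eq:ville}
\sup_{j,n}\,(\ln M_n^j-2\ln j)<\infty\quad\text{a.s.}
\end{equation}
Indeed, by the maximal inequality, this supremum exceeds $u$ with probability at most $e^{-u}\sum_jj^{-2}$.

Put $v_k^j=\|p_k^{\theta_j}-q_k\|^2\in[0,1]$, which is $\F_{k-1}$-measurable. The inequality $(\int\sqrt{fq}\,d\nu)^2\le1-\|f-q\|^2$, applied to $f=(p_k^{\theta_j}+q_k)/2$ and $q=q_k$, gives $\int\sqrt{fq_k}\,d\nu\le\exp(-v_k^j/8)$. So $\exp(\Lambda_n(\theta_j)/2+\sum_{k\le n}v_k^j/8)$ is a supermartingale. By \eqref{eq:ville}, there is an a.s.\ finite $R$ such that, for all $j,n$,
\begin{equation}\label{eq:v}
\sum_{k\le n}v_k^j\le16\ln j-4\Lambda_n(\theta_j)+R .
\end{equation}

Fix $m$ and put $B_k^j=m^{-1}\sum_{i=k}^{k+m-1}v_i^j\in[0,1]$. By the Markov property,
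\[
\bar B_k^j:=\E[B_k^j\mid\F_{k-1}]=m^{-1}D_m(\theta_j;X_k,X_k^{\theta_j}).
\]
Since $e^{-z}\le1-z/2$ on $[0,1]$, we have $\E[\exp(\bar B_k^j/2-B_k^j)\mid\F_{k-1}]\le1$. Also $B_k^j$ is $\F_{k+m-1}$-measurable. Along each residue class of $k$ modulo $m$, the partial products of these exponentials therefore form a supermartingale. Apply \eqref{eq:ville} to each class and add. For an a.s.\ finite $R'_m$ and all $j,n$,
\[
\frac12\sum_{k\le n}\bar B_k^j\le\sum_{k\le n}B_k^j+2m\ln j+R_m'\le\sum_{k\le n}v_k^j+m+2m\ln j+R_m' .
\]
Multiply by $2m$, insert \eqref{eq:v}, and use $32m+4m^2\le36m^2$.\qed

\subsection{Convergence of the MLE}\label{sec:p2}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
For each $i\ge1$, compactness provides an $i$-tuple in $\Theta$ of least covering radius. Concatenate these tuples into a sequence $(\theta_j)$. For every $\delta>0$, its first $\mathcal N(\delta)^2$ terms contain a $\delta$-net.

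Fix a path on which Proposition~\ref{prop:key} and \eqref{eq:cond} hold. Choose $\tilde\theta_n=\theta_{j_n}$ with $j_n\le\mathcal N(\delta_n)^2$ and $\Delta(\tilde\theta_n,\hat\theta_n)\le\delta_n$. By \eqref{eq:basic}, $-\Lambda_n(\tilde\theta_n)\le(J_n+1)/2+w_n(\delta_n)$. Keeping only the times counted by $N_n(K)$ in Proposition~\ref{prop:key}, we get
\begin{equation}\label{eq:inf}
\inf_{x,x'\in K}D_m(\tilde\theta_n;x,x')\to0\qquad\text{for every }m .
\end{equation}

By (A-1) and Fatou's lemma, each total variation distance in $D_m$ is lower semicontinuous in $(\theta,x,x')$ for fixed observations. The density of the observations is continuous in $x$. A second use of Fatou's lemma shows that $D_m$ is lower semicontinuous.

Let $\theta$ be a limit point of $\hat\theta_n$, and hence of $\tilde\theta_n$. By \eqref{eq:inf}, the sets $\{(x,x')\in K^2:D_m(\theta;x,x')=0\}$ are nonempty. They are compact and decrease with $m$, so they have a common point $(x,x')$. By induction on $k$, the laws of $Y_{1:k}$ under $P^\theta_{x'}$ and $P^{\ts}_x$ agree. Thus $\theta\in[\ts]$. As $\Theta$ is compact, the theorem follows.
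\end{proof}

In the next two proofs we use $|\ln(p+q)-\ln(p'+q)|\le|\ln p-\ln p'|$.

\begin{proof}[Proof of Corollary~\ref{cor:stat}]
By (A-2), $J_n=o(n)$. By (A-2) and the ergodic theorem, $\limsup_nw_n(\delta)/n\le\E W(\delta)$, where
\[
W(\delta)=\sup_{\Delta(\theta,\theta')\le\delta}\Big|\ln\frac{\bar p_1^\theta+q_1}{\bar p_1^{\theta'}+q_1}(Y_1)\Big|
\le\sup_\theta\ln\Big(1+\frac{\bar p_1^\theta}{q_1}(Y_1)\Big).
\]
Uniform continuity and dominated convergence give $\E W(\delta)\to0$ as $\delta\to0$. So the left-hand side of \eqref{eq:cond} is $o(n)$ if $\delta_n\to0$ slowly enough.

The law of $\theta\mapsto\bar X_1^\theta$ on the Polish space $C(\Theta,\X)$ is tight. Hence there is a compact $K_0\subset\X$ such that $I=\{k\ge1:\bar X_k^\theta\in K_0\text{ for all }\theta\}$ has positive density a.s. Let $K$ be the union of $K_0$ and the sets $\{X_k^\theta:\theta\in\Theta\}$, $k\in I$. These sets are compact and approach $K_0$ uniformly, so $K$ is compact. Every $k\in I$ with $k\le n$ is counted by $N_n(K)$, and \eqref{eq:cond} follows.

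Now assume the hypotheses of \cite[Theorem~3]{drs}. They include (A-1), stationarity and ergodicity. We use the following facts from \cite[Sections~3.1 and~6.3]{drs}. The limit $\bar X_1^\theta=\lim_m\ps\theta{Y_{-m:0}}(x)$ exists a.s.\ and does not depend on $x$. For $x=x_1$ it is uniform in $\theta$. All parts of (A-2) hold, except possibly the moment bound. Finally, the densities $\bar p_1^\theta$ are bounded by a constant, and $\ts\in\Theta_\star$.

Suppose that $\E\ln q_1(Y_1)=-\infty$. Since $\E\ln^+(\bar p_1^\theta/q_1)(Y_1)\le1$, the limit criterion is identically $-\infty$. Then $\Theta_\star=\Theta$ and there is nothing to prove.

Otherwise the moment bound in (A-2) holds, and it remains to show that $[\ts]\subset\Theta_\star$. Let $P_{x'}^\theta=P_x^{\ts}$. Since the densities are positive,
\[
g^\theta(\ps\theta{y_{-m:0}}(x');y_1)=g^{\ts}(\ps\ts{y_{-m:0}}(x);y_1)
\]
for $\nu^{\otimes(m+2)}$-almost every $y_{-m:1}$, and hence a.s.\ at $Y_{-m:1}$. Letting $m\to\infty$ gives $\bar p_1^\theta(Y_1)=\bar p_1^{\ts}(Y_1)$ a.s. So $\theta\in\Theta_\star$.
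\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:handy}]
Telescoping along the points $\ps\theta{Y_{i:k-1}}(x_1)$, $1\le i\le k$, gives
\begin{equation}\label{eq:radius}
\dd(x_1,X_k^\theta)\le c\sum_{i<k}\varrho^{k-1-i}\phi(Y_i)\le c'\max_{i\le k}\phi(Y_i),\qquad c'=\frac c{1-\varrho}.
\end{equation}
At $(x,y)=(X_k^\theta,Y_k)$, the factor multiplying $t^\beta$ in (B-3) is thus at most $\Omega_k:=e^{c''H_k}$, for a constant $c''$.

Let $\Delta(\theta,\theta')\le\delta<1$ and $k\le n$. Telescoping along the points $\ps\theta{Y_{i:k-1}}(X_i^{\theta'})$ gives $\dd(X_k^\theta,X_k^{\theta'})\le c'\Omega_n\delta^\beta$. By (B-3),
\[
w_n(\delta)\le n\Omega_n\big((1+c')\Omega_n\delta^\beta\big)^\beta\qquad\text{if }(1+c')\Omega_n\delta^\beta<1 .
\]
Since $2n\le e^{H_n}$, the choice $\delta_n=e^{-MH_n}$, with $M$ a large constant, gives $\delta_n\to0$ and $w_n(\delta_n)\le1$. By (B-1), $\ln\mathcal N(\delta_n)=O(H_n)$.

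On the paths considered, $H_n=o(n)$, because $N_n(K)\le n$. For large $k$, (B-2) and (B-3) give
\[
\Big|\ln\frac{q_k}{p_k^{\ts}}(Y_k)\Big|\le\Omega_k\big(c\varrho^{k-1}\dd(x_1,X_1)\big)^\beta ,
\]
which is summable. Hence $J_n=O(1)$, and \eqref{eq:cond} holds.
\end{proof}

\subsection{Noncompact parameter sets}\label{sec:p3}

For $\alpha\in\Z_+^p$, write $|\alpha|=\sum_i\alpha_i$ and $\theta^\alpha$ for the corresponding monomial in the coordinates of $\theta$, with $0^0=1$. The first lemma takes the place of compactness.

\begin{lemma}\label{lem:cells}
For every nonempty $\Theta\subset[0,\infty)^p$, there are a sequence $(\theta_j)$ in $\Theta$ and a constant $c_1$ with the following property. For each $\theta\in\Theta$ and each integer $T\ge2$, some $j\le T^{c_1}$ satisfies $\theta^\alpha\approx_T\theta_j^\alpha$ for all $|\alpha|\le T$.
\end{lemma}

\begin{proof}
Classify the parameters by their set of nonzero coordinates and by the signs, in $\{-,0,+\}$, of
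\[
\ln\theta^\alpha-i/T,\qquad|\alpha|\le T,\quad i\in\Z,\quad|i|\le T^2,
\]
where $\ln0=-\infty$. Two parameters in the same class satisfy the required relations.

Fix the set of nonzero coordinates. Each expression above is then either $-\infty$ or an affine function of the logarithms of those coordinates. There are at most $Q=(T+1)^p(2T^2+1)$ such functions. By the standard count of faces in a hyperplane arrangement, they produce at most $\sum_{i\le p}2^i\binom Qi\le(2Q+1)^p$ sign patterns. So there are at most $2^p(2Q+1)^p$ classes, a polynomial in $T$. List one point of each nonempty class, successively for $T=2,3,\dots$
\end{proof}

\begin{lemma}\label{lem:sum}
Let $h\ge0$, $t\ge1$ and $T\ge h+4t$. Let $z=\sum_ic_im_i$ and $z'=\sum_ic_im_i'$, where $c_i\ge e^{-h}$, $\sum_ic_i\le e^h$ and $m_i\approx_Tm_i'$. Then $z\approx_tz'$.
\end{lemma}

\begin{proof}
If $m_i\wedge m_i'\ge e^T$ for some $i$, then $z\wedge z'\ge e^{T-h}\ge e^t$. Otherwise $m_i\le e^{1/T}m_i'+e^{-T}$ for all $i$, and symmetrically. We may assume $z\ge z'$ and $z>e^{-t}$. Then
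\[
z\le e^{1/T}z'+e^{h-T}\le e^{1/T}z'+e^{-3t}z ,
\]
so $\ln(z/z')\le1/(4t)-\ln(1-e^{-3t})\le1/t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
\step1 We have $\PP\big(q_k(Y_k)<k^{-2}e^{-\phi(Y_k)}\big)\le k^{-2}\int e^{-\phi}d\nu$. By the Borel--Cantelli lemma and positivity, $\inf_kk^2e^{\phi(Y_k)}q_k(Y_k)>0$ a.s. Put $s_n=\Phi_n+n^2$ and $t_n=s_n^\kappa$. Almost surely, for large $n$,
\begin{equation}\label{eq:floor}
e^{-s_n}\le n^{-2}q_k(Y_k)\qquad\text{for all }k\le n .
\end{equation}
Fix a path satisfying \eqref{eq:path}, \eqref{eq:floor} and the conclusion of Proposition~\ref{prop:key} for the sequence of Lemma~\ref{lem:cells}.

Let $X_k'$ be any sequence such that $\dd(X_k',X_k)\to0$ exponentially fast. As $\ln t_k=o(k)$, we have $X_k'\approx_{t_k}X_k$ for large $k$. Then (C-2)(ii) and \eqref{eq:floor} give $(1-k^{-2})q_k(Y_k)\le e^{1/k^2}g^{\ts}(X_k';Y_k)$. Consequently,
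\begin{equation}\label{eq:init}
\sup_n\sum_{k\le n}\ln\frac{q_k(Y_k)}{g^{\ts}(X_k';Y_k)}<\infty .
\end{equation}
In particular, $J_n=O(1)$.

\step2 Expand the recursion in (C-1). For $k\le n$, each coordinate of $X_k^\theta$ is a sum of at most $(1+d+d')^n$ terms $c\,\theta^\alpha$ with $|\alpha|\le n$. Each coefficient $c$ is $1$, a coordinate of $x_1$, or a nonzero coordinate of some $u(Y_i)$, $i<k$. It does not depend on $\theta$. By (C-2)(i) and $\Phi_n\ge n$, the coefficients satisfy the bounds of Lemma~\ref{lem:sum} with $h=h_n:=c_2\Phi_n$, for a constant $c_2$.

Let $T_n=\lceil h_n+4t_n\rceil\ge n$. Apply Lemma~\ref{lem:cells} to $\hat\theta_n$ and $T_n$, and call the resulting point $\tilde\theta_n=\theta_{j_n}$. Then $\ln j_n=O(\ln\Phi_n)$. The monomials of degree one give $\tilde\theta_n\approx_{t_n}\hat\theta_n$, and hence $\tilde\theta_n\approx_n\hat\theta_n$. Lemma~\ref{lem:sum} gives $X_k^{\tilde\theta_n}\approx_{t_n}X_k^{\hat\theta_n}$ for all $k\le n$. By (C-2)(ii) and \eqref{eq:floor}, for large $n$,
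\[
(p_k^{\hat\theta_n}+q_k)(Y_k)\le e^{1/n^2}(p_k^{\tilde\theta_n}+q_k)(Y_k),\qquad k\le n .
\]
Thus $\Lambda_n(\tilde\theta_n)\ge\Lambda_n(\hat\theta_n)-1$, which is bounded below by \eqref{eq:basic} and Step~1. Proposition~\ref{prop:key} now gives \eqref{eq:lin}.

For the last assertion, keep in \eqref{eq:lin} only the times at which $X_k\in K$. This gives $\inf_{x\in K,\,x'\in\X}D_m(\tilde\theta_n;x,x')\to0$, so $\operatorname{dist}(\tilde\theta_n,\Theta_0)\to0$. The sequence $\tilde\theta_n$ is then bounded, and $\tilde\theta_n\approx_n\hat\theta_n$ implies $|\hat\theta_n-\tilde\theta_n|=O(1/n)$.
\end{proof}

\end{document}
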